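# Contextual Bandits with Latent Confounders: The Price of Limited Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the latent-confounder bandit of Sen, Shanmugam, Kocaoglu, Dimakis and Shakkottai, the $L\times K$ reward matrix is a product $\mathbf{AW}$ of non-negative factors with inner dimension $m$. Their algorithm fixes its exploratory interventions at the outset, and its regret depends on two weak isometry constants $\rho_1,\rho_2$. We ask how much a policy gains by designing its interventions $r$ times. For fixed $r$ and $\eta>0$, we construct instances that satisfy their hypotheses, with $m$ polylogarithmic in $K$, on which every such policy has regret $\Omega\big(\sqrt{KT}\,(\rho_1\rho_2)^{-(1-\eta)/(2r)}\big)$ at a suitable horizon $T$. One more design removes the extra factor on these instances. It follows that, if even one isometry constant may be small, the regret exponent with $r+1$ batches is at least $(r+1)/(2r+1)$, and regret $\mathrm{poly}(m,\log T)\sqrt{(L+K)T}$ requires $\Omega(\sqrt{\log T/\log\log T})$ batches. When either factor is known, $O(\log\log T)$ batches suffice. The instances are built from the tangent hyperplanes of a random convex function with independent randomness at $r+1$ scales.

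## 1 Introduction

Sen et al. [1] study a contextual bandit with $L$ contexts and $K$ arms in which the context affects the reward only through a hidden variable with $m$ values. Their NMF-Bandit algorithm has regret
$$O\Big(\frac{L\,\mathrm{poly}(m,\log K)\log T}{(\rho_1\rho_2\Delta)^2}\Big).$$
Here $\Delta$ is the gap, and $\rho_1,\rho_2$ are the constants of the weak statistical RIP (WStRIP) conditions on the two factors. Their lower bound is of order $Km\log T/\Delta$. One would like to remove both the isometry constants and the second power of the gap. In gap-free terms, the target is regret $\mathrm{poly}(m,\log T)\sqrt{(L+K)T}$.

**A Recommendation Example:** Suppose that a platform refits its factorization at a few scheduled times. Between refits, each user's recommendations may react to that user's own feedback, but the feedback of others arrives only through the last fitted model. NMF-Bandit is an extreme case, since the arms that it explores for a user never depend on feedback.

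**An Adaptivity Perspective:** If $\mathbf A$ or $\mathbf W$ is known, the problem is a linear contextual bandit. Then $O(\log\log T)$ refits suffice for square-root regret, with no isometry assumption [7, 8]. It is natural to expect that as few refits could replace the WStRIP conditions when both factors are unknown. We show that they cannot.

### 1.1 Main Contributions

**1. (Lower Bound for Every Number of Designs)** A policy with $r$ designs loses a factor of almost $(\rho_1\rho_2)^{-1/r}$ against the benchmark $K/\Delta$ (Theorem 1). This holds even if the policy knows $\Delta$, sees all contexts in advance, and adapts without limit within each context. Either one of $\rho_1,\rho_2$ may be a constant.

**2. (Batch Complexity)** The resulting exponents of $T/K$ are compared below with those for a known factor.

| Batches, $r+1$ | 2 | 3 | 4 | 5 | General |
|---|---|---|---|---|---|
| $\mathbf A$ known, optimal [8] | 2/3 | 4/7 | 8/15 | 16/31 | $\frac12+\frac1{2^{r+2}-2}$ |
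| Both unknown, at least (Corollary 1) | 2/3 | 3/5 | 4/7 | 5/9 | $\frac12+\frac1{4r+2}$ |

Near-optimal regret therefore needs $\Omega(\sqrt{\log T/\log\log T})$ batches (Corollary 2). The best previous bound that we know for this model is $\Omega(\log\log T)$, inherited from ordinary bandits.

**3. (A Strict Hierarchy)** On our instances, $r+1$ designs give regret $\widetilde O(K/\Delta)$, and $r$ designs give $\widetilde O(K(\rho_1\rho_2)^{-1/r}/\Delta)$ (Theorem 2). So the loss is caused by limited adaptivity, and the exponent $1/r$ is exact for these instances.

### 1.2 Related Work

**Low-Rank Contextual Bandits:** When there are only $m$ distinct rows, the minimax regret is $\widetilde\Theta(\sqrt{m(L+K)T})$ [2, 4]. For well-conditioned incoherent matrices of constant rank, Jedra et al. [3] obtain $\widetilde O((L+K)^{3/4}\sqrt T)$. They ask, following Lee et al. [2], whether $\widetilde O(\sqrt{\mathrm{poly}(m)(L+K)T})$ is attainable in general. We show that it is not attainable with few batches.

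**Limited Adaptivity:** The exponents in the first row of the table go back to Perchet et al. [5] and Gao et al. [6]. Their lower bounds rest on the gap being unknown, whereas ours reveals it. Our policy class resembles collaborative learning [9], with each context acting as an agent. For matrix recovery, Krishnamurthy and Singh [10] separate passive from adaptive sampling, and Kacham and Woodruff [11] prove round lower bounds for general linear measurements.

**Induced Matchings:** The use of convexity to produce large induced matchings comes from Behrend [12] and Ruzsa and Szemerédi [13]; see also [14]. The closest earlier technique is that of Assadi et al. [15], who nest such graphs to prove multi-pass streaming lower bounds. Their exponents decay geometrically in the number of passes. Our nesting is different: all levels lie in one convex function, and the exponent decays as $1/r$. Squaring an inner product to prescribe the zeros of a low-rank matrix is a standard device [16]. Hiding one level per round is familiar from parallel optimization [17].

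## 2 Problem Statement and Main Results

### 2.1 System Model

**Contexts and Rewards:** The contexts $S_1,S_2,\dots$ are independent and uniform on $[L]$. Pulling arm $k$ in context $s$ gives a Bernoulli reward with mean $U_{sk}$, where $\mathbf U=\mathbf{AW}$. The rows of the $L\times m$ matrix $\mathbf A$ are probability vectors, and $\mathbf W\in[0,1]^{m\times K}$.

**Regret:** The regret of a pair $(s,k)$ is $\max_{k'}U_{sk'}-U_{sk}$. We write $R(T)$ for the expected total regret of the first $T$ rounds.

**Policies:** A policy has a random seed and may know the whole context sequence. In each round it either *explores*, pulling an arm and recording the reward, or *exploits*, pulling an arm and discarding the reward.

**Definition 1.** An *$r$-stage policy* divides time into at most $r$ consecutive stages and only exploits after the last one ends. It obeys two rules.

1. Whether round $t$ explores, and the arm if it does, are functions of the seed, the contexts, the time and record at the start of the current stage, and the rewards recorded *in context $S_t$* since then.
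2. The arm pulled when exploiting, and the decision to end a stage, may depend on the seed, the contexts and the entire record so far.

NMF-Bandit is a one-stage policy. So are UCB and Thompson sampling run separately in each context. A policy that refits a shared model $r-1$ times, with arbitrary per-context learners in between, has $r$ stages. A policy with $r+1$ batches, on a fixed or adaptive grid, also has $r$ stages, because its last batch need not be recorded.

### 2.2 Notation

We write $\log$ for the base-two logarithm and set $\Lambda=\log K$, with $K\ge4$. The standard basis vectors are $\mathbf e_i$, and $\mathbf 1$ is the all-ones vector. The notation $\widetilde O$ hides factors polylogarithmic in $L,K,T$.

### 2.3 Main Results

**Definition 2 (WStRIP [1]).** The matrix $\mathbf W$ is $\ell_1$-WStRIP with constants $(\epsilon,\rho_1,m')$ if, with probability at least $1-\epsilon$, a uniformly random set $S$ of $m'$ columns satisfies
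$$\|\mathbf a^T\mathbf W_{:,S}\|_1\ge\rho_1\|\mathbf a\|_1\quad\text{whenever }\mathbf a^T\mathbf 1=0.$$
The matrix $\mathbf A$ is $\ell_2$-WStRIP with constants $(\epsilon,\rho_2,m')$ if, with probability at least $1-\epsilon$, a uniformly random set $S$ of $m'$ rows satisfies $\sigma_{\min}(\mathbf A_{S,:})\ge\rho_2$.

**Definition 3.** Given $L,K,m$, the class $\mathcal C(\rho_1,\rho_2,\Delta)$ consists of the instances with the following properties.

- $\mathbf A$ is separable: it contains the rows $\mathbf e_1,\dots,\mathbf e_m$. All entries of its other rows are at most $1/3$.
- $\mathbf W$ is $\ell_1$-WStRIP with constants $(1/K,\rho_1,\lceil8m\ln K\rceil)$.
- $\mathbf A$ is $\ell_2$-WStRIP with constants $(1/(KL),\rho_2,\lceil12m\ln L\rceil)$.
- In each context, all arms but one have regret at least $\Delta$.

For $L=\lceil K\log K\rceil$, these instances satisfy the hypotheses of [1, Theorem 1] with $\delta=1/K$.

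**Theorem 1.** *Let $r\ge1$ be an integer, $\eta\in(0,1/2]$, $\rho_1,\rho_2\in(0,1/8]$ and $\rho=\rho_1\rho_2$. Suppose that*
$$0<\Delta\le\rho\le\Lambda^{-400r^2/\eta^2},\qquad L\ge K\ge\Delta^{-3}.\tag{1}$$
*Put $d=\rho^{-(1-\eta)/r}$ and $T_0=Kd/\Delta^2$. There are $m\le\Lambda^{27r/\eta}$ and a distribution $\mathcal D$ on $\mathcal C(\rho_1,\rho_2,\Delta)$ such that every $r$-stage policy satisfies*
$$\mathbb E_{\mathcal D}\,R(T)\ \ge\ \frac{Kd}{20\Delta}\ =\ \frac1{20}\sqrt{d\,KT_0}\qquad\text{for all }T\ge T_0.$$

**Corollary 1.** *Let $L\ge K$ and $K\Lambda^{1200r^2/\eta^2}\le T\le K^{5/3}$. There are $\Delta>0$ and $m\le\Lambda^{27r/\eta}$ such that every $r$-stage policy has regret at least*
$$\frac K{20}\Big(\frac TK\Big)^{\frac{r+1-\eta}{2r+1-\eta}}$$
*on some instance in $\mathcal C(1/8,8\Delta,\Delta)$. The same holds for $\mathcal C(8\Delta,1/8,\Delta)$.*

**Corollary 2.** *For every $C\ge1$ there is $c>0$ with the following property. Let $K$ be sufficiently large, $L=\lceil K\log K\rceil$, $T=\lceil K^{3/2}\rceil$, and $1\le r\le c\sqrt{\log T/\log\log T}$. Then every $r$-stage policy has regret at least $(m\log T)^C\sqrt{(L+K)T}$ on some instance in each of the two classes of Corollary 1, taken with $\eta=1/2$.*

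**Remark:** If $\mathbf A$ is known, the features $\mathbf A_{s,:}\otimes\mathbf e_k$ give a linear contextual bandit of dimension $mK$. For $T\ge mK$, Zhang, Ji and Zhou [8] then attain regret $\widetilde O\big(mK(T/mK)^{1/(2-2^{-r})}\big)$ with $r+1$ batches, when the contexts of a batch are visible at its start. They attain $\widetilde O(\sqrt{mKT})$ with $\lceil\log\log T\rceil+1$ batches even without that foresight. If $\mathbf W$ is known, the same holds with $mL$ in place of $mK$.

### 2.4 Generative Model for $\mathbf W$ and $\mathbf A$

We now define $\mathcal D$. Appendix A.1 explains the idea.

**Parameters.** Let $b$ be the least multiple of $r+1$ that is at least $\Lambda^{8/\eta}$. Let $h$ be the largest integer with $b^{rh}\le1/\rho$. Set
$$\lambda=\frac{rb}{r+1},\qquad\kappa=4h^3,\qquad q=5h^3b^r,\qquad H=hb^rq,\qquad g=\frac1{32H^4},$$
$$M=\Big\lfloor\frac K{2Hq^h}\Big\rfloor,\qquad N=M\lambda^{rh},\qquad\Gamma=\frac{Hq^h}{\lambda^{rh}}.$$

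**Points and cells.** A *point* is a pair $p=(z,x)$, where $z\in[M]$ and $x\in\{0,\dots,b^r-1\}^h$ has all base-$b$ digits of all coordinates smaller than $\lambda$. There are $N$ points.

For $0\le j\le r$, let $c_j(x)=b^j\lfloor x/b^j\rfloor$, computed coordinatewise. The *level-$j$ cell* $Q_j(p)$ consists of the points $(z,x')$ with $c_j(x')=c_j(x)$. It has $\lambda^{jh}$ points, and $\{p\}=Q_0(p)\subset Q_1(p)\subset\dots\subset Q_r(p)$.

**Labels.** Each level-$j$ cell $Q$ receives an independent *label* $\theta_Q$, uniform on $\{0,\dots,b^j\}^h$. The labels are the only randomness in $\mathcal D$. Define
$$\xi(p)=\sum_{j=0}^r\theta_{Q_j(p)},\qquad f(p)=\kappa x+\xi(p),\qquad\phi(p)=\frac\kappa2\|x\|_2^2+\sum_{j=0}^r\langle\theta_{Q_j(p)},x-c_j(x)\rangle.$$
The coordinates of $\xi(p)$ are at most $2b^r$, so $f(p)\in\{0,\dots,q-1\}^h$. Both $\phi(p)$ and $\langle x,f(p)\rangle$ are integers in $[0,H)$.

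**Hyperplanes.** A *main arm* is a triple $k=(z',y,v)\in[M]\times\{0,\dots,q-1\}^h\times\{0,\dots,H-1\}$. It is *incident* to $p=(z,x)$ if $z'=z$ and $\langle x,y\rangle=v$. The *tangent arm* of $p$ is
$$k(p)=\big(z,\ f(p),\ \langle x,f(p)\rangle\big).$$
Lemma 2 shows that different points have different tangent arms.

Write $z$ and $z'$ with $\lceil\Lambda\rceil$ bits, and let
$$P(p,k)=(\langle x,y\rangle-v)^2+\mathrm{Hamming}(z,z').$$
This is zero for incident pairs and at least one otherwise. Put $\bar x=(x,1)$ and $\bar y=(y,-v)$. Let $\alpha(p)$ list the numbers $\bar x_i\bar x_j$, $z_i$, $1-z_i$, and let $\beta(k)$ list the corresponding numbers $\bar y_i\bar y_j$, $1-z'_i$, $z'_i$. Then
$$P(p,k)=\langle\alpha(p),\beta(k)\rangle,\qquad\alpha(p)\in[0,H]^{n_0},\qquad\beta(k)\in[-H^2,H^2]^{n_0},$$
where $n_0=(h+1)^2+2\lceil\Lambda\rceil$.

**Latent states.** There are three *neutral* states, $n_0$ *geometric* states, and $H+2$ *colours*, named $0,\dots,H-1,\top,\bot$. Thus $m=n_0+H+5$. Put $\epsilon_i=\rho_i\sqrt{\Delta/\rho}$ for $i=1,2$, so that
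$$\epsilon_i\le1/8,\qquad\epsilon_1\epsilon_2=\Delta,\qquad\epsilon_1\rho_2=\epsilon_2\rho_1=\sqrt{\Delta\rho}.$$

**Rows of $\mathbf A$.**

1. Each point $p$ has $\lfloor L/(2N)\rfloor$ identical *main contexts*, whose colour is $\phi(p)$. Each puts weight $\alpha_i(p)/(4H^2)$ on geometric state $i$ and weight $\epsilon_2$ on its colour. The remaining weight is split equally among the neutral states.
2. There are $m$ *anchors*, with rows $\mathbf e_1,\dots,\mathbf e_m$.
3. All other rows are *probe contexts* $(1-\rho_2)\mathbf 1/m+\rho_2\mathbf e_i$, divided as evenly as possible among the states $i$.

**Columns of $\mathbf W$.**

1. The arm $k(p)$ has colour $\phi(p)$, and all other main arms have colour $\bot$. A main arm $k$ has entry $\frac12-\beta_i(k)/(8H^2)$ at geometric state $i$, entry $\frac12+\epsilon_1$ at its colour, and entry $\frac12$ elsewhere.
2. There are four *default arms*: the indicator of each neutral state, and the indicator of the set of non-neutral states.
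3. All other columns are *probe arms* $\mathbf 1/4+\rho_1\mathbf e_i$, divided as evenly as possible among the states $i$.

### 2.5 Upper Bound

**Theorem 2.** *Assume (1) and fix $T$. There is an $(r+1)$-stage policy with regret $O(rK\log^2(KT)/\Delta)$ on every instance in the support of $\mathcal D$. There is also an $r$-stage policy with regret $O(K\rho^{-1/r}\log^2(KT)/\Delta)$ on every such instance. Both are batched policies on a fixed grid.*

These policies know the construction but not the labels. The theorem is not a guarantee for the whole class $\mathcal C$.

## 3 Nested-Search Algorithm

Let $D=\lceil2\cdot14^h\ln(KT)\rceil$ and $n_1=\lceil4\ln(KT)/\Delta^2\rceil$. To *test* a vector $w\in\{0,\dots,2b^r\}^h$ at $p=(z,x)$, put $y=\kappa x+w$ and pull the arm $(z,y,\langle x,y\rangle)$ on $n_1$ visits to the contexts of $p$. The test accepts if the average reward exceeds $(1+\Delta)/2$.

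In a context that is not main, the algorithm pulls the best default arm, which does not depend on the labels. For the main contexts it proceeds as follows.

**(a)** Give each level-$r$ cell the box $\{0,\dots,2b^r\}^h$. For $j=r,r-1,\dots,0$, run a stage of $8NDn_1$ rounds.

**Step 1 (Search):** Each point tests $D$ vectors drawn independently and uniformly from the box of its level-$j$ cell. Once it has finished, it pulls any incident arm.

**Step 2 (Refine):** If $j\ge1$, choose an accepted vector $w$ in each level-$j$ cell. Give each of its level-$(j-1)$ subcells the box of vectors in $\{0,\dots,2b^r\}^h$ within $\ell_\infty$ distance $2b^{j-1}$ of $w$. If no vector was accepted, choose $w$ arbitrarily from the old box.

**(b)** After the last stage, each point pulls the arm that it accepted in that stage, or any incident arm if there is none.

The $r$-stage version replaces the stages $j=1$ and $j=0$ by one stage of $8N(5b)^hn_1$ rounds, in which each point tests its entire level-1 box.

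## 4 Conclusion

A few redesigns of the interventions cannot replace the isometry conditions of [1]. With $r$ designs the regret still carries almost the $r$-th root of $1/(\rho_1\rho_2)$, and square-root regret needs exponentially more batches than it does with a known factor.

Theorem 1 requires $\rho_1\rho_2$ to be small, so it says nothing when both constants are of order one. We also do not prove a matching upper bound for the whole class. Determining the exact exponent for each $r$, and whether $(\log T)^{1-o(1)}$ batches are necessary, remains open.

## A Appendix

### A.1 Theoretical Insights

**Hiding a low-rank signal:** A main context earns a bonus $\Delta$ on every main arm of its own colour. Such arms are plentiful, but nearly all of them are non-incident and hence too costly to pull often. The function $\phi$ is convex with gradient $f$, and a tangent hyperplane touches a level set of $\phi$ at only one point. Among its incident arms, a context therefore sees a single bonus, although there are only $H$ colours in use.

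**One level per stage:** A level-$j$ cell has about $b^{jh}$ points, and its label takes about $b^{jh}$ values. A few tests per point can thus find a bonus somewhere in the cell. But a given subcell has only a $\lambda^{-h}$ fraction of these points and is unlikely to find one. Its own label stays hidden until the next stage.

### A.2 Bounds on the Parameters

**Lemma 1.** *Under (1), we have $b\ge10^6$, $h\ge40r/\eta$, $n_0\le H$ and $24\le m\le\Lambda^{27r/\eta}$. Moreover,*
$$\max\{r,2m\}\le\frac1g\le\frac1\Delta\le K^{1/3},\qquad\Gamma\ge14^h,\qquad\frac{\Gamma d}{g\,b^h}\le\frac1b,\qquad\frac K{4\Gamma}\le N\le\frac K{2\Gamma}.$$

*Proof.* From $\Lambda^{400r^2/\eta^2}\le1/\rho\le2^\Lambda$ we get $\Lambda\ge1600r^2$. Hence $\Lambda^{8/\eta}\le b\le\Lambda^{9/\eta}$ and
$$40r/\eta\le\lfloor400r/(9\eta)\rfloor\le h\le\Lambda.$$
It follows that $b\ge10^6$, $15h^4\le b$ and $14h^3\le\Lambda^4\le b^{\eta/2}$.

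Since $H=5h^4b^{2r}$, we have $n_0\le H$ and $24\le m\le3H\le b^{3r}\le\Lambda^{27r/\eta}$. Also
$$\max\{r,2m\}\le32H^4\le b^{12r}\le b^{rh}\le1/\rho\le1/\Delta\le K^{1/3}.$$

Next, $\Gamma=H(5h^3)^h(1+1/r)^{rh}$ and $5e<14$, so
$$14^h\le\Gamma\le H(14h^3)^h\le b^{3r+\eta h/2}.$$
The maximality of $h$ gives $d\le b^{(h+1)(1-\eta)}\le b^{h+1-\eta h}$. Therefore
$$\frac{\Gamma d}{g\,b^h}\le b^{15r+1-\eta h/2}\le\frac1b.$$

In particular $\Gamma\le b^h$, so $Hq^h\le b^{(r+1)h}\le\rho^{-2}\le K/2$. Thus $K/(4Hq^h)\le M\le K/(2Hq^h)$, which gives the bounds on $N$. ∎

Since $2N\le L$, the contexts of any given point arrive with total probability in $[1/(4N),1/(2N)]$.

### A.3 Tangent Hyperplanes

**Lemma 2.** *For every choice of labels, if $p\ne p'$ and $k(p')$ is incident to $p$, then $\phi(p)>\phi(p')$. In particular, $p\mapsto k(p)$ is injective.*

*Proof.* Incidence means that $p=(z,x)$ and $p'=(z,x')$ with $\langle f(p'),x-x'\rangle=0$. Subtracting this inner product from $\phi(p)-\phi(p')$ gives
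$$\phi(p)-\phi(p')=\frac\kappa2\|x-x'\|_2^2+\sum_{j=0}^r\Big[\langle\theta_{Q_j(p)},x-c_j(x)\rangle-\langle\theta_{Q_j(p')},x-c_j(x')\rangle\Big].$$
Put $u=\|x-x'\|_\infty>0$. The $j$-th bracket vanishes if $Q_j(p)=Q_j(p')$.

Otherwise $c_j(x)$ and $c_j(x')$ differ by at least $b^j$ in some coordinate. Every coordinate of $x-c_j(x)$ and of $x'-c_j(x')$ is non-negative and at most
$$(\lambda-1)\frac{b^j-1}{b-1}\le\frac r{r+1}\,b^j.$$
Hence $b^j\le(r+1)u$. The first inner product in the bracket is non-negative, and the second is at most $hb^j(u+b^j)\le h(r+2)u\,b^j$.

The powers $b^j$ that are at most $(r+1)u$ sum to at most $2(r+1)u$. So
$$\phi(p)-\phi(p')\ge\big(2h^3-2h(r+1)(r+2)\big)u^2>0,$$
because $h\ge r+2$.

If $k(p)=k(p')$ for $p\ne p'$, this inequality would hold in both directions, which is impossible. ∎

### A.4 Results Regarding $\mathbf W$ and $\mathbf A$

**Lemma 3.** *Every instance in the support of $\mathcal D$ lies in $\mathcal C(\rho_1,\rho_2,\Delta)$. In a context of a point $p$:*

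- *the arm $k(p)$ is optimal, with mean $\frac12+\Delta$;*
- *all other incident arms have mean $\frac12$;*
- *all remaining arms have regret at least $g$.*

*In every other context, a default arm that does not depend on the labels is optimal, and all other arms have regret at least $1/8$.*

*Proof.* A main context has geometric weight at most $n_0H/(4H^2)\le1/4$, so its neutral weight is at least $5/8$. Its entries are at most $1/3$. The same bound holds for a probe context, since $1/m+\rho_2\le1/6$. All non-default columns of $\mathbf W$ have entries in $[1/4,5/8]$.

For a context $s$ of $p$ and a main arm $k$,
$$U_{sk}=\tfrac12-gP(p,k)+\Delta\cdot\mathbb 1\{s\text{ and }k\text{ have the same colour}\}.\tag{2}$$
By Lemma 2, $k(p)$ is the only incident arm of colour $\phi(p)$. Default and probe arms have mean at most $3/8$ in $s$. This proves the claims for main contexts.

An anchor has a default arm of mean one. A probe context has neutral weight at most $3/m+\rho_2\le1/4$, so the fourth default arm has mean at least $3/4$. In both cases every other arm has mean at most $5/8$. Since $\Delta\le g\le1/8$, the gap condition holds.

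At most half of the arms and half of the contexts are main, and $m\le K^{1/3}$. So each of the $m$ types of probe arm makes up at least a $1/(4m)$ fraction of the arms, and likewise for probe contexts. A random set of $m'$ columns, or of $m'$ rows, therefore misses some type with probability at most $me^{-m'/(4m)}$. For the sizes in Definition 3, this is at most $1/K$ and $1/(KL)$ respectively.

If $S$ contains every type of probe arm and $\mathbf a^T\mathbf 1=0$, then
$$\|\mathbf a^T\mathbf W_{:,S}\|_1\ge\sum_i|\mathbf a^T(\mathbf 1/4+\rho_1\mathbf e_i)|=\rho_1\|\mathbf a\|_1.$$
If $S$ contains every type of probe context, then $\mathbf A_{S,:}$ contains the rows of $(1-\rho_2)\mathbf 1\mathbf 1^T/m+\rho_2\mathbf I$, whose least singular value is $\rho_2$. ∎

### A.5 Masking a Cell

For a cell $Q$, let $\mathbf U^Q$ be the reward matrix obtained by the following recolouring. For each $p\in Q$, the contexts of $p$ get colour $\top$ and the arm $k(p)$ gets colour $\bot$.

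A pair $(s,k)$ *touches* $Q$ if, for some $p\in Q$, either $s$ is a context of $p$ or $k=k(p)$. By Lemma 2, a pair touches at most two cells of any given level.

**Lemma 4.** *(a) The matrix $\mathbf U^Q$ does not depend on the labels of $Q$ or of its subcells. Its rows for the contexts of points in $Q$ do not depend on any label.*

*(b) Suppose that $U_{sk}\ne U^Q_{sk}$. Then $(s,k)$ touches $Q$, both values lie in $[1/4,5/8]$, and one of the following holds:*

1. *$s$ is a context of some $p\in Q$, $k=k(p)$, and the difference is $\Delta$;*
2. *$s$ is not an anchor, $(s,k)$ has regret at least $g$ under $\mathbf U$, and the squared difference is at most $\Delta\rho$;*
3. *$s$ is an anchor.*

*Proof.* (a) The recoloured factors are determined by $\phi(p)$ and $k(p)$ for $p\notin Q$. These use only labels of cells that are not contained in $Q$. A context of colour $\top$ has a label-free row in the recoloured $\mathbf A$. Only the main arms have columns that depend on the labels, and by (2) this context has mean $\frac12-gP(p,k)$ on each of them.

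(b) Pairs that do not touch $Q$ are unchanged. Default arms treat all colours alike, so their means are unchanged too, and all other means lie in $[1/4,5/8]$. Apart from anchors, three cases remain.

- For a main context and a main arm, recolouring can only remove the bonus in (2). If the pair is incident, Lemma 2 gives case 1. Otherwise case 2 holds, since $\Delta^2\le\Delta\rho$.
- For a main context and a probe arm, the change is at most $\epsilon_2\rho_1=\sqrt{\Delta\rho}$.
- For a probe context and a main arm, recolouring preserves the sum of the arm's column. The change is therefore at most $\rho_2\epsilon_1=\sqrt{\Delta\rho}$.

In the last two cases the pair has regret at least $g$ by Lemma 3, so case 2 holds. ∎

### A.6 Putting It Together: Proof of Theorem 1

Fix an $r$-stage policy and consider the first $n=\lceil T_0\rceil\le2T_0$ rounds. We may assume that
$$\mathbb E_{\mathcal D}R(n)\le\Delta T_0,\tag{3}$$
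since otherwise the theorem holds.

Draw a uniformly random point $p^*$, independently of everything else, and write $Q_j=Q_j(p^*)$. Generate rewards from independent uniform variables $V_t\in[0,1]$, so that the reward in round $t$ is one when $V_t$ is at most the relevant mean. We compare two experiments.

- In the *true* experiment $\mathbb P$, rewards are drawn from $\mathbf U$.
- In the *masked* experiment $\widetilde{\mathbb P}$, the rewards recorded in stage $i$ are drawn from $\mathbf U^{Q_{r-i}}$, for $1\le i\le r$.

We regard both as laws of the labels, $p^*$, the seed, the contexts and the recorded rewards. These variables determine all the pulls.

Let $Z$ count the rounds whose context belongs to $p^*$ and whose arm is not $k(p^*)$. Let $E$ be the event $Z\ge n/(16N)$.

**Step 1: $E$ is likely in the masked experiment.** Since $Q_0\subseteq Q_{r-i}$ for all $i$, Lemma 4(a) shows that no recorded reward depends on $\theta_{Q_0}$. Hence no pull does. Condition on the seed, the contexts, $p^*$, the variables $V_t$ and all other labels. Then $f(p^*)$ is uniform on $2^h$ values, so each pull equals $k(p^*)$ with probability at most $2^{-h}$. By Markov's inequality, more than half of the visits to $p^*$ use this arm with probability at most $2^{1-h}$.

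The number of visits to $p^*$ is binomial with mean at least $n/(4N)\ge\Delta^{-2}\ge4096$. By the Chernoff bound, it is below $n/(8N)$ with probability at most $e^{-512}$. Thus
$$\widetilde{\mathbb P}(E)\ge0.99.\tag{4}$$

**Step 2: the masked experiment rarely finds a masked bonus.** Call an exploring round of stage $i$ a *hit* if its context belongs to some $p\in Q_{r-i}$ and its arm is $k(p)$. Let $J$ be the total number of hits.

Fix $i$. Let $\mathcal G$ be generated by $p^*$, the seed, the contexts, the variables $V_t$, and all labels except $\theta_{Q_{r-i+1}}$. Every earlier stage masks a cell containing $Q_{r-i+1}$. By Lemma 4(a), whether and when stage $i$ begins, and the record at that time, are therefore $\mathcal G$-measurable.

During stage $i$, the contexts of points in $Q_{r-i}$ have label-free rows. By rule 1 of Definition 1 and induction on time, the explorations that they would make if the stage never ended are $\mathcal G$-measurable. Their actual explorations in stage $i$ are an initial segment of these.

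For $p\in Q_{r-i}$, the vector $f(p)$ equals $\theta_{Q_{r-i+1}}$ plus a $\mathcal G$-measurable vector. So, given $\mathcal G$, each of these potential explorations pulls $k(p)$ with probability at most $b^{-(r-i+1)h}$. The expected number of visits to $Q_{r-i}$ is at most $n\lambda^{(r-i)h}/(2N)\le T_0b^{(r-i)h}/N$. Summing over $i$ and using Lemma 1,
$$\Delta^2\,\widetilde{\mathbb E}J\le\frac{r\Delta^2T_0}{Nb^h}\le\frac{4r\Gamma d}{b^h}\le\frac4b.\tag{5}$$

**Step 3: costly pulls carry little information.** Give round $t$ a weight $w_t$, which is zero unless the pulled pair touches $Q_{r-1}$. If it does, set

- $w_t=1$ when the context is an anchor;
- $w_t=\Delta\rho$ when the context is not an anchor and the pair has regret at least $g$ under $\mathbf U$;
- $w_t=0$ otherwise.

Let $I_t=w_1+\dots+w_t$. This is determined before the reward of round $t$ is drawn.

In the true experiment, the labels and the run are independent of $p^*$. Given them, each pulled pair touches $Q_{r-1}$ with probability at most
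$$\frac{2\lambda^{(r-1)h}}N\le\frac{8\Gamma}{K\rho\,b^h}.$$
By (3), the expected number of pulls with regret at least $g$ is at most $\Delta T_0/g$. The expected number of visits to anchors is at most $2mT_0/L$. Hence
$$\mathbb EI_n\le\frac{8\Gamma}{K\rho\,b^h}\Big(\frac{\Delta^2\rho T_0}g+\frac{2mT_0}L\Big)=\frac{8\Gamma d}{b^h}\Big(\frac1g+\frac{2m}{\rho\Delta^2L}\Big)\le\frac{16}b.\tag{6}$$
The last inequality uses $\rho\Delta^2L\ge\Delta^3K\ge1$ and Lemma 1.

**Step 4: change of measure.** Define a third experiment $\mathbb P'$. A reward recorded in round $t$ is drawn from $\mathbf U$ if $I_t\le1/200$, and as in the masked experiment otherwise.

With the same underlying randomness, the runs of $\mathbb P$ and $\mathbb P'$ coincide unless $I_n>1/200$ in the true run. By (6) and Markov's inequality,
$$\mathrm{TV}(\mathbb P,\mathbb P')\le3200/b<0.01.$$

The conditional reward laws of $\widetilde{\mathbb P}$ and $\mathbb P'$ differ only in exploring rounds with $I_t\le1/200$. A pair that touches $Q_{r-i}$ also touches $Q_{r-1}$. So, by Lemma 4(b), the squared difference of the two means in such a round is at most $\Delta^2\mathbb 1\{\text{hit}\}+w_t$. The weights of these rounds sum to at most $1/200$.

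For $\mu,\nu\in[1/4,5/8]$,
$$\mathrm{KL}(\mathrm{Ber}(\mu)\,\|\,\mathrm{Ber}(\nu))\le\frac{(\mu-\nu)^2}{\nu(1-\nu)}\le6(\mu-\nu)^2.$$
The chain rule and (5) now give
$$\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P')\le6\Delta^2\,\widetilde{\mathbb E}J+\frac6{200}<0.04.$$
By Pinsker's inequality, $\mathrm{TV}(\widetilde{\mathbb P},\mathbb P')<0.15$. Together with (4), this yields $\mathbb P(E)\ge0.8$.

Each round counted by $Z$ has regret at least $\Delta$. Since $p^*$ is uniform and independent of the true run,
$$\mathbb E_{\mathcal D}R(n)\ge\Delta N\,\mathbb EZ\ge0.8\cdot\frac{\Delta n}{16}\ge\frac{\Delta T_0}{20}=\frac{Kd}{20\Delta}.$$
Regret is non-decreasing in time, so the bound holds for all $T\ge T_0$. Lemmas 1 and 3 give the remaining claims of the theorem. ∎

### A.7 Proofs of the Corollaries

*Proof of Corollary 1.* Take $\rho=\Delta=(K/T)^{r/(2r+1-\eta)}$. The exponent lies in $[1/3,1/2]$, so
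$$\Delta\le(K/T)^{1/3}\le\Lambda^{-400r^2/\eta^2},\qquad\Delta^{-3}\le(T/K)^{3/2}\le K.$$
Thus (1) holds, and $8\Delta\le1/8$. Moreover $T_0=K\Delta^{-2-(1-\eta)/r}=T$. Apply Theorem 1 with $(\rho_1,\rho_2)=(1/8,8\Delta)$ or $(8\Delta,1/8)$. It gives regret at least $\Delta T/20$, which is the stated bound. ∎

*Proof of Corollary 2.* Take $\eta=1/2$. If $c$ is small enough, then $\Lambda^{4800r^2}\le\sqrt K$, so Corollary 1 applies. It gives $m\le\Lambda^{54r}$ and regret at least
$$\tfrac1{20}\sqrt{KT}\,(T/K)^{1/(8r+2)}\ge\tfrac1{20}\sqrt{KT}\;2^{\Lambda/(20r)}.$$
For large $K$ we have $20(m\log T)^C\sqrt{(L+K)/K}\le\Lambda^{60Cr}$. This is at most $2^{\Lambda/(20r)}$ when $r^2\le\Lambda/(1200C\log\Lambda)$, which holds for small enough $c$. ∎

### A.8 Analysis of the Nested-Search Algorithm

*Proof of Theorem 2.* The algorithm has no regret outside the main contexts. In main contexts it pulls only incident arms, so each round costs at most $\Delta$.

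By Lemma 3, a test of $w$ at $p$ has mean $\frac12+\Delta$ if $w=\xi(p)$, and mean $\frac12$ otherwise. By Hoeffding's inequality, it errs with probability at most $e^{-n_1\Delta^2/2}\le(KT)^{-2}$. At most $T$ tests are completed.

In a full stage, each point is visited at least $2Dn_1$ times in expectation. It fails to finish its tests with probability at most $e^{-Dn_1/4}\le(KT)^{-2}$. There are at most $(r+1)N\le K$ pairs of a point and a stage.

We maintain the following invariant. At the start of stage $j$, the box of each level-$j$ cell $Q$ has at most $(5b^j)^h$ elements and contains $\xi(p)$ for all $p\in Q$. This holds for $j=r$.

Given the invariant, the points of $Q$ make $D\lambda^{jh}\ge D(b^j/e)^h$ independent draws. The probability that no point $p\in Q$ draws its own $\xi(p)$ is at most
$$\exp\big(-D/(5e)^h\big)\le(KT)^{-2}.$$
For $j\ge1$, two points of $Q$ share all labels of level at least $j$, so their vectors $\xi$ differ by at most $\sum_{l<j}b^l\le2b^{j-1}$ in each coordinate. If some point draws its own vector and all tests are correct, the new boxes therefore contain the required vectors. Their side length is at most $4b^{j-1}+1\le5b^{j-1}$, which restores the invariant.

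There are at most $K$ cells in total. So, except with probability $O(1/T)$, either the horizon ends first or every point knows its tangent arm after stage $0$. Lemma 1 gives $ND=O(K\log(KT))$. Each of the $r+1$ stages therefore costs at most
$$8NDn_1\Delta=O(K\log^2(KT)/\Delta).$$
This proves the first claim.

For the $r$-stage version, the same bounds show that every point completes the exhaustive stage and finds its tangent arm, except with probability $O(1/T)$. Since $\Gamma\ge14^h$, we have $N(5b)^h\le Kb^h\le K\rho^{-1/r}$. That stage therefore costs $O(K\rho^{-1/r}\log(KT)/\Delta)$. The other $r-1$ stages are bounded as before, and $r\le\rho^{-1/r}$ by (1). This proves the second claim. ∎
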